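# A Short Convergence Proof for TD Algorithms Based on Weighted Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the least squares temporal difference algorithms with state-dependent λ parameters introduced by Yu and Bertsekas. Their convergence theorem states that the equations built by these algorithms tend, with probability one, to a projected weighted Bellman equation with explicit weights. We give a short elementary proof for both the block and the non-block algorithms, with no added assumption. The existing proof for the non-block algorithm rests on the ergodic theory of a Markov chain on an unbounded continuous space. We replace it by a single truncation: at time $k$, the temporal difference terms are split at a lag proportional to $\log k$. A first moment controls the long lags, and a second moment controls the short ones.

**Contents:** 1 Overview · 2 Main Ideas · 3 Proof of Convergence · 4 Other Example Algorithms · 5 Discussion · References · Appendix A

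## 1 Overview

In approximate policy evaluation for a Markov decision process (MDP), temporal difference (TD) methods use sampled transitions to estimate a projected Bellman equation. Yu and Bertsekas [YB12] enlarged this framework by giving each state its own mixture of multistep Bellman mappings, and by allowing projection with respect to a semi-norm.

No statement in [YB12] is labeled a theorem. We take as its main theorem the result that ties the new algorithms to the new equations: TD with state-dependent λ converges to a projected weighted Bellman equation. For the block algorithms this is [YB12, Props. 3.3 and 3.4]. For the non-block algorithm it is stated in [YB12, Section 3.4.1], where the proof is deferred to Yu [Yu10, Yu12].

The difficulty lies in the non-block algorithm with exploration. Its eligibility traces contain arbitrarily long products of likelihood ratios, and they can have unbounded variance. An early analysis [BY09] truncates the traces at a fixed depth, under a restriction on λ that keeps them bounded. Yu [Yu12] removed the restriction by an argument with four stages (see also [Yu15, Section 3]):

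1. Truncation at a fixed depth gives convergence in mean.
2. A supermartingale argument shows that the initial trace is forgotten.
3. The theory of weak Feller chains, with stages 1 and 2, gives the ergodicity of the joint process of states and traces.
4. The strong law for stationary processes is applied, and its conclusion is extended to all initial conditions.

Later analyses of related algorithms [Yu15, YMS18] also go through the invariant measure of the joint process, which [Yu15] shows can be constructed directly. We know of no earlier proof for unrestricted λ that avoids this measure.

The simplifications in this paper are the following.

- For the non-block algorithm, we let the truncation depth grow logarithmically with time. Two moment estimates then give almost sure convergence directly, and stages 2–4 disappear (Section 3.3). This is the main gain.
- For the block algorithms, we group terms by lag instead of by segment length. The rearrangements in [YB12, Eqs. (3.5)–(3.7)] then reduce to one line (Section 3.2). This gain is smaller, because the original proof is already elementary, and we keep its first step.

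The devices we use are classical. Passing to the subsequence of squares is Rajchman's method [Chu74, Theorem 5.1.2]. Splitting a dependent sequence into recent and remote parts is familiar from strong laws for mixingales (e.g., [Han91]). The correspondence between nonincreasing TD weights and mixtures of multistep returns is also known (see [BT96, Section 5.3] and [DMW24]). We prove what we need of all three. Besides basic properties of expectations and series, we quote only two textbook facts:

- **(F1)** With probability one, the empirical distribution of a finite-state Markov chain converges to the invariant distribution of the recurrent class that the chain enters.
- **(F2)** (Kronecker's lemma.) If $\sum_k b_k/k$ converges, then $\frac1t\sum_{k\le t}b_k\to0$.

Section 2 states the theorem and Section 3 proves it. Section 4 reads off the remaining convergence results of [YB12] from the same calculation. Appendix A records the approximation properties of the limit.

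## 2 Main Ideas

Fix a policy $\mu$ in an MDP with states $1,\dots,n$ and discount factor $\beta\in[0,1)$. Let $P=(p_{ii'})$ be its transition matrix, $g_\mu(i,i')$ its transition costs, and $g_i=\sum_{i'}p_{ii'}g_\mu(i,i')$. The Bellman mapping $Tx=g+\beta Px$ has a unique fixed point $x^*$. We write $\delta\{\cdot\}$ for an indicator, and we set $0^0=1$.

### 2.1 Projected Weighted Bellman Equations

For each state $i$, let $\{c_{ik}\}$ be a probability distribution on $k\in\{1,2,\dots,\infty\}$. The weighted Bellman mapping has components

$$T_i^{(\mathbf c)}x=\sum_{1\le k\le\infty}c_{ik}\,(T^kx)_i,\qquad\text{where } T^\infty x\equiv x^*.$$

Let $S\subset\Re^n$ be a subspace, $\xi$ a probability vector, and $\Xi=\mathrm{diag}(\xi)$. Some components of $\xi$ may vanish, so $\|x\|_\xi=(x'\Xi x)^{1/2}$ is a semi-norm. If it is a norm on $S$, the projection $\Pi_\xi$ onto $S$ is well defined, and the equation $x=\Pi_\xi T^{(\mathbf c)}x$ is equivalent to

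$$x\in S,\qquad \Xi\,(x-T^{(\mathbf c)}x)\perp S. \tag{2.1}$$

**Definition 2.1** ([YB12]). *The triple $(\xi,\mathbf c,S)$ satisfies the Regularity Condition if $\|\cdot\|_\xi$ is a norm on $S$ and Eq. (2.1) has exactly one solution, denoted $\bar x$.*

### 2.2 The Algorithms

Transitions are sampled with probabilities $\bar p_{ii'}$, where $\bar p_{ii'}>0$ whenever $p_{ii'}>0$. Evaluation without exploration is the case $\bar p=p$. Along a trajectory $i_0,i_1,\dots$, define

$$\rho_k=\frac{p_{i_ki_{k+1}}}{\bar p_{i_ki_{k+1}}},\qquad d_k(x)=x_{i_k}-\rho_k\big(g_\mu(i_k,i_{k+1})+\beta x_{i_{k+1}}\big).$$

The temporal difference credited to time $j$ at *lag* $m\ge0$ is

$$D_{jm}(x)=\beta^m\rho_j\cdots\rho_{j+m-1}\,d_{j+m}(x).$$

Given $\lambda_1,\dots,\lambda_n\in[0,1]$, the first $\ell$ transitions define an affine function $Y_\ell$ with components

$$Y_{\ell,i}(x)=\sum_{j,m\ge0,\ j+m<\ell}\delta\{i_j=i\}\,\lambda_i^m\,D_{jm}(x). \tag{2.2}$$

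At iteration $t$, each algorithm forms the equation

$$x\in S,\qquad G_t(x)\perp S. \tag{2.3}$$

**Block algorithm.** Iteration $t$ draws an initial state $i_0$ and a length $\ell\in\{1,\dots,N\}$ from a fixed conditional distribution, given the previous trajectory $\mathcal I_{t-1}$. It then samples $\mathcal I_t=(i_0,\dots,i_\ell)$ and sets $G_t=G_{t-1}+Y_\ell$, with $G_0=0$.

**Non-block algorithm.** One infinite trajectory is sampled from an arbitrary initial state, and $G_t=Y_t$.

These are the algorithms of [YB12, Sections 3.3 and 3.4.1], written in temporal differences.[^1]

[^1]: The block algorithm is presented there through the sampled $k$-step residuals from time $j$, which telescope as $\sum_{m<k}D_{jm}(x)$. Their weights are $(1-\lambda_i)\lambda_i^{k-1}$ for $k<\ell-j$ and $\lambda_i^{k-1}$ for $k=\ell-j$. For $m<\ell-j$, the weights with $k>m$ add up to $\lambda_i^m$, which gives (2.2). The non-block algorithm is presented through the traces $Z_{k+1}=\sum_{j\le k}(\lambda_{i_j}\beta)^{k-j}\rho_j\cdots\rho_{k-1}\,\phi(i_j)$, where $\phi(i)'$ is row $i$ of a matrix $\Phi$ whose columns span $S$. It computes the running average of $Z_{k+1}d_k(x)$. Grouping (2.2) by $k=j+m$ shows that $\sum_{k<t}Z_{k+1}d_k(x)=\Phi'G_t(x)$.

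### 2.3 The Convergence Theorem

In the block case, $\{\mathcal I_t\}$ is a finite-state Markov chain. Let $\mathbb P_e$ be its limiting empirical distribution, given by (F1), and let $\mathbb E_e$ be the corresponding expectation. For a trajectory $(i_0,\dots,i_\ell)$, put

$$\mathcal C_{im}=\#\{j\ge0:\ i_j=i,\ j+m<\ell\}.$$

The event $\{i_{\ell-k}=i\}$ is understood to include the requirement $\ell\ge k$.

**Proposition 2.1** ([YB12]). *For either algorithm, with probability one,*

$$\frac{G_t(x)}{t}\ \to\ \bar w\,\Xi\,\big(x-T^{(\mathbf c)}x\big),\qquad\forall\,x\in\Re^n, \tag{2.4}$$

*where $\bar w$, $\xi$ and $\mathbf c$ are as follows.*

*(a) For the block algorithm, $\bar w=\mathbb E_e[\ell]$ and $\bar w\,\xi_i=\mathbb E_e[\mathcal C_{i0}]$. Moreover, $c_{ik}=0$ for $k>N$, and*

$$\bar w\,\xi_i\,c_{ik}=(1-\lambda_i)\lambda_i^{k-1}\,\mathbb E_e[\mathcal C_{ik}]+\lambda_i^{k-1}\,\mathbb P_e(i_{\ell-k}=i),\qquad1\le k\le N. \tag{2.5}$$

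*(b) For the non-block algorithm, $\bar w=1$, and $\xi$ is the invariant distribution of $\{\bar p_{ii'}\}$ given by the limiting state frequencies. Moreover, $c_{ik}=(1-\lambda_i)\lambda_i^{k-1}$ for $k<\infty$, and $c_{i\infty}=\delta\{\lambda_i=1\}$.*

*In both cases, if $(\xi,\mathbf c,S)$ satisfies the Regularity Condition, then Eq. (2.3) has a unique solution for all large $t$, and these solutions converge to $\bar x$.*

Taking the inner product of (2.4) with $v\in S$ gives the form stated in [YB12]. The coefficients of a state with $\xi_i=0$ play no role. No irreducibility is assumed, so the limit may depend on the recurrent class entered.

## 3 Proof of Convergence

Both sides of (2.4) are affine, so convergence at $0$ and at the $n$ unit vectors implies convergence of all coefficients. We may therefore fix $x$ and $i$, and we drop the argument $x$ where convenient.

### 3.1 Two Identities

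Define

$$\Delta_m=T^mx-T^{m+1}x=(\beta P)^m(x-Tx),\qquad\text{so that}\quad\|\Delta_m\|_\infty=O(\beta^m).$$

Consider one sampled trajectory, with $\ell=\infty$ in the non-block case. Let $\mathcal F_j$ be generated by $\ell$ and the states up to time $j$. By the definition of $\rho_k$, for $k<\ell$ and any $y\in\Re^n$,

$$\mathbb E[d_k\mid\mathcal F_k]=(x-Tx)_{i_k},\qquad \mathbb E[\rho_k\,y_{i_{k+1}}\mid\mathcal F_k]=(Py)_{i_k}.$$

Conditioning successively on $\mathcal F_{j+m},\dots,\mathcal F_j$ gives the first identity:

$$\mathbb E[D_{jm}\mid\mathcal F_j]=\Delta_{m,i_j}\qquad\text{on }\{j+m<\ell\}. \tag{3.1}$$

Next, let $a_{i0}\ge a_{i1}\ge\cdots\ge0$ have limit $a_{i\infty}$. Substitute $a_{im}=a_{i\infty}+\sum_{k>m}(a_{i,k-1}-a_{ik})$ into the absolutely convergent series below, and use $\sum_{m<k}\Delta_m=x-T^kx$. This gives the second identity:

$$\sum_{m\ge0}a_{im}\Delta_{m,i}=\sum_{1\le k<\infty}(a_{i,k-1}-a_{ik})\,(x-T^kx)_i+a_{i\infty}\,(x-x^*)_i. \tag{3.2}$$

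The weights on the right are nonnegative and sum to $a_{i0}$. Hence, once we show that $G_{t,i}/t\to\sum_ma_{im}\Delta_{m,i}$ for such sequences, (2.4) follows with

$$\bar w\,\xi_i=a_{i0},\qquad\bar w\,\xi_i\,c_{ik}=a_{i,k-1}-a_{ik},\qquad\bar w\,\xi_i\,c_{i\infty}=a_{i\infty}. \tag{3.3}$$

### 3.2 The Block Algorithm

*Proof of Prop. 2.1(a).* By (F1), $G_{t,i}/t\to\mathbb E_e[Y_{\ell,i}]$. Since $\mathbb P_e$ is invariant, it is the law of a trajectory sampled by the algorithm after a trajectory with law $\mathbb P_e$. So (3.1) holds under $\mathbb P_e$, and (2.2) gives

$$\mathbb E_e[Y_{\ell,i}]=\sum_{m\ge0}\lambda_i^m\,\mathbb E_e[\mathcal C_{im}]\,\Delta_{m,i}.$$

Apply (3.3) with $a_{im}=\lambda_i^m\,\mathbb E_e[\mathcal C_{im}]$, which is nonincreasing in $m$ and vanishes for $m\ge N$. The stated formulas follow from $\sum_i\mathcal C_{i0}=\ell$ and $\mathcal C_{i,k-1}=\mathcal C_{ik}+\delta\{i_{\ell-k}=i\}$. □

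### 3.3 The Non-Block Algorithm

*Proof of Prop. 2.1(b).* We center each term of (2.2) and index it by the time $k$ at which it becomes known. For $0\le m<k$ and $j=k-1-m$, let

$$X_{km}=\delta\{i_j=i\}\,\lambda_i^m\,(D_{jm}-\Delta_{m,i}).$$

Then

$$\frac{G_{t,i}}t=\sum_{m\ge0}\frac{\#\{0\le j<t-m:\ i_j=i\}}{t}\,\lambda_i^m\Delta_{m,i}\ +\ \frac1t\sum_{k=1}^t\sum_{m<k}X_{km}. \tag{3.4}$$

Each fraction in the first sum lies in $[0,1]$ and tends to $\xi_i$ by (F1). Since $\Delta_{m,i}=O(\beta^m)$, that sum tends to $\sum_m\xi_i\lambda_i^m\Delta_{m,i}$. With $a_{im}=\xi_i\lambda_i^m$, Eq. (3.3) gives the stated coefficients. It remains to show that the last term of (3.4) tends to zero.

The variable $X_{km}$ is $\mathcal F_k$-measurable, and $\mathbb E[X_{km}\mid\mathcal F_{k-1-m}]=0$ by (3.1). Let $R\ge2$ be an upper bound on the likelihood ratios. The $d_k$ are bounded, and the product $\rho_j\cdots\rho_{j+m-1}$ has mean $1$ and lies in $[0,R^m]$. So for some constant $B$,

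$$\mathbb E|X_{km}|\le B\beta^m,\qquad|X_{km}|\le BR^m. \tag{3.5}$$

We split the lags at $m_k=\frac18\log_Rk$:

$$U_k=\sum_{0\le m\le m_k}X_{km},\qquad V_k=\sum_{m_k<m<k}X_{km}.$$

*Long lags.* By the first bound in (3.5), $\mathbb E|V_k|\le B\sum_{m>m_k}\beta^m=O(k^{-\epsilon})$ for some $\epsilon>0$. Thus $\sum_k|V_k|/k$ has finite mean, and so it is finite with probability one. By (F2), $\frac1t\sum_{k\le t}V_k\to0$.

*Short lags.* Let $W_t=\sum_{k\le t}U_k$. By the second bound in (3.5), $|U_k|\le2Bk^{1/8}$. If $h\le k-1-m_k$, then $U_h$ is $\mathcal F_{k-1-m}$-measurable for every $m\le m_k$, so $\mathbb E[U_hU_k]=0$. The expansion of $\mathbb E[W_t^2]$ therefore has $O(t\log t)$ nonzero terms, each of size $O(t^{1/4})$. Taking $t=q^2$, we obtain

$$\mathbb E\big[(W_{q^2}/q^2)^2\big]=O\big(q^{-3/2}\log q\big).$$

This is summable in $q$, so $W_{q^2}/q^2\to0$ with probability one. For $q^2\le t<(q+1)^2$, we have $|W_t-W_{q^2}|\le2q\cdot2Bt^{1/8}=O(t^{5/8})$. Hence $W_t/t\to0$. □

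### 3.4 Convergence of the Solutions

*Proof of the last assertion of Prop. 2.1.* Let the columns of $\Phi$ form a basis of $S$, and write $x=\Phi r$. Equation (2.3) becomes the square linear system $\Phi'G_t(\Phi r)/t=0$. By (2.4), its coefficients converge to those of

$$\bar w\,\Phi'\Xi\,\big(\Phi r-T^{(\mathbf c)}(\Phi r)\big)=0.$$

Since $\bar w>0$, this system is Eq. (2.1), and it is nonsingular under the Regularity Condition. The assertion follows because the nonsingular matrices form an open set on which inversion is continuous. □

## 4 Other Example Algorithms

The other block algorithms of [YB12] replace $\lambda_i^m$ in (2.2) by a weight $w_{jm}\ge0$ that is nonincreasing in $m$ and determined by $(\ell,i_0,\dots,i_j)$. Set $w_{jm}=0$ for $j+m\ge\ell$. These weights are $\mathcal F_j$-measurable, so Sections 3.2 and 3.4 apply unchanged and give the following.

**Corollary 4.1.** *For such an algorithm, let*

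$$a_{im}=\mathbb E_e\Big[\sum_{j<\ell}\delta\{i_j=i\}\,w_{jm}\Big],$$

*and suppose that $\bar w=\sum_ia_{i0}>0$. Then (2.4) and the last assertion of Prop. 2.1 hold, with $\xi$ and $\mathbf c$ given by (3.3).*

To find $w_{jm}$, add the weights that the algorithm assigns to the $k$-step residuals from time $j$ over all $k>m$. The results are listed below. The scalars $\alpha_{ik}\ge0$, the integer $N_0$ and the sets $\mathrm{List}_i$ are the parameters of [YB12, Section 3.2].

| Algorithm in [YB12] | $w_{jm}$ for $j+m<\ell$ | $\bar w\,\xi_i\,c_{ik}$ |
|---|---|---|
| I | $\alpha_{i_0\ell}\,\delta\{j=0\}$ | $\alpha_{ik}\,\mathbb P_e(i_0=i,\ \ell=k)$ |
| I, Variant A | $\sum_{k=m+1}^{\ell-j}\alpha_{i_jk}$ | $\alpha_{ik}\,\mathbb E_e[\mathcal C_{i,k-1}]$ |
| I, Variant B | $\alpha_{i_j,\ell-j}\,\delta\{\ell-j\ge N_0,\ i_j\in\mathrm{List}_{i_0}\}$ | $\alpha_{ik}\,\delta\{k\ge N_0\}\,\mathbb P_e(i_{\ell-k}=i,\ i\in\mathrm{List}_{i_0})$ |
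| II, Variant B | $\lambda_{i_j}^m\,\delta\{\lambda_{i_j}=\lambda_{i_0}\}$ | $\lambda_i^{k-1}\,\mathbb E_e\big[\delta\{\lambda_{i_0}=\lambda_i\}(\mathcal C_{i,k-1}-\lambda_i\mathcal C_{ik})\big]$ |

Summing the last column over $k$ gives $\bar w\,\xi_i$. The first and third rows are [YB12, Props. 3.1 and 3.2]. The other two limits are not worked out there.

The aggregation algorithms of [YB12, Section 4], both block and non-block, set the components $G_{t,i}$ to zero on a given set of states. Since (2.4) holds componentwise, the only effect is to set the corresponding $\xi_i$ to zero and renormalize.

## 5 Discussion

The non-block proof works because the two bounds in (3.5) are both exponential in the lag. A logarithmic cutoff turns both into powers of $k$. The long lags need only some negative power, however small, so the cutoff can be placed low enough for the short lags to have a small second moment. This is why no relation among $\lambda_i$, $\beta$ and the likelihood ratios is required.

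The analysis in [Yu12] establishes more than the convergence asserted in [YB12], notably the ergodicity of the joint process of states and traces. That property is useful for stochastic approximation versions of TD, and we have not reproved it. The least squares algorithms considered here do not need it.

## Appendix A: Approximation Properties of the Limit

For completeness, we derive the properties of $\bar x$ given in [YB12, Section 2.2]. They are not used above. The arguments condense those of [TV97, YB10, Sch10, YB12], and we claim no novelty for them.

Assume the Regularity Condition and write $\Pi=\Pi_\xi$. We have $T^{(\mathbf c)}x=x^*+A(x-x^*)$, where $(Ay)_i=\sum_{k<\infty}c_{ik}\beta^k(P^ky)_i$. For a matrix $L$, let $\|L\|_\xi=\sup\{\|Ly\|_\xi:\|y\|_\xi\le1\}$, which may be infinite.

**Oblique projection** ([YB12, Prop. 2.1]). Equation (2.1) says that $x\in S$ and $x-x^*\perp M$, where $M=(I-A)'\Xi S$. Uniqueness of the solution gives $S\cap M^\perp=\{0\}$, so $\dim M\ge\dim S$. Equality holds because $M$ is a linear image of $S$.

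**Error bounds** ([YB12, Props. 2.2–2.4 and Cor. 2.1]). Let $u=\bar x-\Pi x^*$ and $e=x^*-\Pi x^*$. The projected equation reads $u=\Pi A(u-e)$, and uniqueness makes $I-\Pi A$ invertible. Since $e=(I-\Pi)e$,

$$u=-Le,\qquad L=(I-\Pi A)^{-1}\,\Pi A\,(I-\Pi).$$

Thus $\|u\|\le\|L\|\,\|e\|$ for every norm, and also for $\|\cdot\|_\xi$ whenever $\|L\|_\xi<\infty$.

Suppose that $\alpha=\|\Pi A\|_\xi<\infty$. The mapping $I-\Pi$ is nonexpansive, $\Pi A$ takes values in $S$, and $(I-\Pi A)^{-1}$ maps $S$ into itself. Since $\|\cdot\|_\xi$ is a norm on $S$, it follows that $\|L\|_\xi<\infty$. In particular, $\|e\|_\xi=0$ then forces $\bar x=\Pi x^*$. If $\alpha<1$, the Pythagorean theorem gives $\|u\|_\xi^2\le\alpha^2(\|u\|_\xi^2+\|e\|_\xi^2)$, that is,

$$\|u\|_\xi\le\frac{\alpha}{\sqrt{1-\alpha^2}}\,\|e\|_\xi.$$

**Invariant weights** ([YB12, Cors. 2.2 and 2.3]). Suppose that $\xi'P=\xi'$. Jensen's inequality gives $\|P^ky\|_\xi\le\|y\|_\xi$. With $\bar c_k=\max_ic_{ik}$, it also gives $(Ay)_i^2\le\sum_k\bar c_k\beta^{2k}(P^ky)_i^2$. Hence

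$$\alpha^2\le\|A\|_\xi^2\le\sum_k\bar c_k\beta^{2k}<\infty.$$

If $c_{ik}=c_k$ for all $i$, the triangle inequality applied to $A=\sum_kc_k\beta^kP^k$ gives $\alpha\le\sum_kc_k\beta^k\le\beta$.
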